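# Cooperative SGD with Rescaling Symmetries: Why Mixing Should Be Asymmetric or Dynamic

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-update SGD on heterogeneous data is usually understood through client drift: the algorithm settles at a biased point, and the bias vanishes with the learning rate. We show that this picture fails for models with a rescaling symmetry, such as ReLU networks, attention layers and low-rank adapters. Consider any compact region where the losses are smooth and the clients disagree about the rescaled weights. With exact gradients and a small learning rate, every fixed point of FedAvg in this region is unstable, and the same holds for standard symmetric gossip.

For factorized models, we identify the property of a dynamic mixing sequence that decides whether the iterates stay bounded. With at least five clients and two local steps, every static symmetric matrix fails on some least-squares problem. Suitable asymmetric or dynamic matrices succeed and recover the usual convergence rate. In the simplest factorized model, FedAvg first reaches the optimum and then moves towards the one-shot average of the local minimizers, however small the learning rate is.

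## 1 Introduction

Distributed versions of stochastic gradient descent (SGD) save communication by letting clients take several local steps before mixing their models. FedAvg [3] mixes through a server, and decentralized SGD mixes along a graph. The Cooperative SGD framework of Wang and Joshi [2] describes both through a static symmetric mixing matrix.

Sarkar and Jain [1] argue that this restriction is suboptimal, and extend the framework to asymmetric and dynamic matrices. Yet their bound, like those based on the spectral gap, is best for uniform averaging. Their motivating question therefore remains: can asymmetric or dynamic mixing achieve something that no static symmetric matrix can? We show that it can, on the models that are trained in practice.

**Rescaling Symmetries**: Multiplying the incoming weights of a ReLU unit by $e^t$ and its outgoing weights by $e^{-t}$ leaves the network unchanged. The same is true of the query and key matrices of an attention head, and of the two factors of a low-rank adapter (LoRA). Rescaling can make the curvature arbitrarily large [10], so these losses are generally not globally smooth. Standard bounds apply only while the iterates stay in a bounded set.

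**Effect of the Mixing Matrices**: Gradient flow conserves the imbalance between the two sides of a symmetry [11], and the noise of centralized SGD pulls it towards an equilibrium [13]. Mixing adds a further force. If a client's model contains more than a fair share of that client's past gradients, this force amplifies the imbalance and raises the effective learning rate. If it contains less, the force restores balance.

**Contributions**:

- For any architecture with a rescaling symmetry, we prove that the small-bias fixed points of FedAvg and standard symmetric gossip are unstable. Any nonzero disagreement in the rescaled weights suffices (Theorem 1).
- For factorized models with stochastic gradients and dynamic mixing, we give a criterion that separates convergence from growth of the weights (Theorem 2). Static symmetric matrices fail it, while directed rings and relay schedules can meet it (Proposition 1, Corollary 1).
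- For strongly convex losses with one trainable scale factor, we determine where FedAvg goes instead. The resulting error does not vanish with the learning rate (Theorem 3).

## 2 Related Work

Convergence bounds for globally smooth losses cover static symmetric mixing [2], dynamic symmetric mixing [4], and directed networks [5, 6]. For strongly convex losses, the bias at the fixed point is well understood and is of the order of the learning rate [7, 8, 9]. We take our question from [1] but use none of its bounds. Its bound for uniform averaging omits client drift, because its mixing estimate is also applied to steps without communication.

The conservation laws and Hessian identities implied by symmetry are known [11, 12]. Ziyin et al. [13] show that centralized SGD has an attracting equilibrium along each symmetry direction. Our analysis shows when mixing reverses that attraction.

Two earlier results are closest to ours. Lim, Kim and Moon [15] derive a modified loss for FedAvg by a short-time expansion, related to that of Reptile [14]. It rewards dispersion of the client gradients, and they argue that it favors sharp minima. Saunshi et al. [16] prove that Reptile enlarges a weight matrix in a particular two-task linear problem, where this helps adaptation. Neither gives a general instability theorem or a criterion on the mixing matrices.

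Other recent work examines the edge of stability in federated training [17] and failures of federated LoRA [18]. Passing models between clients, with occasional averaging, was proposed by Kamp et al. [19] for small local datasets.

## 3 Notations

There are $m\ge2$ clients, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^T/m$. We write $\operatorname{avg}_i$ for $\frac1m\sum_i$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

Positive constants $c,C$, and those in $O(\cdot)$, may depend on the problem and the mixing sequence. They never depend on the learning rate $\eta$ or the iteration count. "Small $\eta$" means below a threshold with the same dependence.

## 4 Problem Formulation

The goal is to minimize $F=\operatorname{avg}_iF_i$ on $\mathbb R^d$. The columns of $X_k$ are the local models $x_k^{(i)}$, and those of $G_k$ are their stochastic gradients. With communication period $\tau$, Cooperative SGD is

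$$X_{k+1}=(X_k-\eta G_k)S_k,\qquad S_k=\begin{cases}W_k&k\bmod\tau=0,\\ I&\text{otherwise.}\end{cases}\tag{1}$$

The entry $w_{ij}\ge0$ of $W_k$ is the contribution of client $i$ to client $j$, and each column sums to one.

A symmetric matrix $A$ is a **rescaling symmetry** if

$$\langle\nabla F_i(x),Ax\rangle=0\quad\text{for all } i \text{ and } x.\tag{2}$$

This holds whenever $F_i(e^{tA}x)=F_i(x)$ for all $t$. For a ReLU unit, $A$ is diagonal, with $+1$ on the incoming weights and bias and $-1$ on the outgoing weights. For a loss depending on $UV^T$, every symmetric $\Lambda$ gives $A(U,V)=(U\Lambda,-V\Lambda)$. Since these are symmetries of the architecture, minibatch gradients also satisfy (2).

We call $q_A(x)=\langle x,Ax\rangle$ the **imbalance**.

## 5 Proposed Framework: Persistence of a Mixing Sequence

In this section the $W_k$ are deterministic and doubly stochastic, but may be asymmetric and dynamic. All clients start at $u_1$. We put $\Phi_{s,k}=S_s\cdots S_{k-1}$ and assume

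$$\|\Phi_{s,k}-J\|_{op}\le C\rho^{k-s}\quad\text{for some }\rho<1.\tag{3}$$

### 5.1 Update Rule for the Imbalance

Let $u_k=X_k\mathbf 1/m$ and $\bar g_k=G_k\mathbf 1/m$. From (1),

$$u_{k+1}=u_k-\eta\bar g_k,\qquad X_k(I-J)=-\eta\sum_{s<k}G_s(\Phi_{s,k}-J).\tag{4}$$

By (2), $-m\langle Au_k,\bar g_k\rangle=\operatorname{Tr}\big(G_k^TAX_k(I-J)\big)$. Substituting (4) gives the exact identity

$$q_A(u_{k+1})-q_A(u_k)=-\frac{2\eta^2}{m}\sum_{s<k}\operatorname{Tr}\big(G_k^TAG_s(\Phi_{s,k}-J)\big)+\eta^2q_A(\bar g_k).\tag{5}$$

When the gradients vary slowly, the mixing sequence therefore enters through the **persistence matrix**

$$P_k=\sum_{s<k}\big(\Phi_{s,k}+\Phi_{s,k}^T-2J\big).$$

The sequence is **persistent** with constant $\theta>0$ if there is a $C$ such that

$$\sum_{k=n}^{n+T-1}P_k\succeq(\theta T-C)(I-J)\quad\text{for all }n,T\ge1.$$

It is **anti-persistent** if the same inequality holds for $-P_k$.

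### 5.2 Which Sequences Are Persistent

Let $\Pi$ be the cyclic shift of the clients.

**Proposition 1.**

1. *If $W_k=W$, then $\sum_{k=n}^{n+T-1}P_k=TP+O(1)$, where*
$$P=(\tau-1)(I-J)+\tau\sum_{l\ge1}\big(W^l+(W^l)^T-2J\big).$$
2. *If $W$ is also symmetric, each of its eigenvalues $\lambda\ne1$ gives the eigenvalue $\tau\frac{1+\lambda}{1-\lambda}-1$ of $P$. At least one of these is positive when $\tau(m-2)>m$.*
3. *A sequence whose self-weights are all at least $\alpha>\frac1{\tau+1}$ is persistent with $\theta=\frac{\tau\alpha}{1-\alpha}-1$. For $\tau\ge2$, a sequence of symmetric positive semidefinite matrices is persistent with $\theta=\tau-1$.*
4. *The directed ring $W=\alpha I+(1-\alpha)\Pi$ has $P=\big(\frac{\tau\alpha}{1-\alpha}-1\big)(I-J)$. It is anti-persistent for $0<\alpha<\frac1{\tau+1}$.*
5. *The relay schedule, which repeatedly uses $\Pi$ for $m-1$ rounds and then $J$ for one round, is anti-persistent with $\theta=1$.*

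*Proof.* See Supplementary Section A.

## 6 Unified Stability Analysis for General Architectures

Here gradients are exact and $W$ is static. One round, consisting of $\tau$ local steps and one mixing step, defines a map $\mathcal T$ on the matrices $X$.

### 6.1 Assumptions

1. **Symmetry**: The $F_i$ are $C^2$ on an open set $\Omega$. They satisfy (2) on $\Omega$ for every $A$ in a linear space $\mathcal A$ of symmetric matrices.
2. **Mixing Matrix**: There is a positive probability vector $\pi$ with $w_{ij}\pi_j=w_{ji}\pi_i$. The eigenvalue $1$ of $W$ is simple, and all eigenvalues exceed $-\frac{\tau-1}{\tau+1}$. In this section $F=\sum_i\pi_iF_i$.
3. **Dissimilarity**: The set $\mathcal K\subset\Omega$ is compact. At each stationary point $x\in\mathcal K$ of $F$, we have $A\nabla F_i(x)\neq0$ for some $i$ and some $A\in\mathcal A$.

Assumption 2 covers every persistent symmetric matrix. It also covers FedAvg with $\tau\ge2$ and arbitrary dataset weights, for which $w_{ij}=\pi_i$.

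### 6.2 Instability of All Fixed Points

**Theorem 1.** *Under Assumptions 1–3, the following hold for small $\eta$.*

*(a) At every fixed point of $\mathcal T$ with columns in $\mathcal K$, the Jacobian has spectral radius at least $1+c\eta^2$.*

*(b) In the space $\{XW:X\in\mathbb R^{d\times m}\}$, the initial states whose iterates under $\mathcal T$ keep their columns in $\mathcal K$ and converge form a set of Lebesgue measure zero.*

*Proof.* See Supplementary Section B.

For FedAvg, the space in (b) is simply the space of server models.

### 6.3 Arbitrary Learning Rates, One Local Step

For $\tau=1$ there is an explicit version that needs neither compactness nor a small learning rate.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $\tau=1$, and let $\lambda_2$ be the second largest eigenvalue of $W$. Let $X$ be a fixed point with columns $x_i\in\Omega$ whose Jacobian has spectral radius at most one. Then either $A\nabla F_i(x_i)=0$ for all $i$ and all $A\in\mathcal A$, or*

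$$\eta\max_i\lambda_{\max}\big(\nabla^2F_i(x_i)\big)\ge\frac{1-\lambda_2}{\lambda_2}.$$

*Proof.* See Supplementary Section B.3.

### 6.4 Some Comments About the General Case

**The Exception**: As $\eta\to0$, stable fixed points can accumulate in $\Omega$ only where $A\nabla F_i=0$ for all $i$ and $A$. In a feedforward ReLU network, this requires each client separately to be stationary in every weight entering or leaving a hidden unit. Interpolating solutions have this property, whereas a compromise between conflicting clients does not. For ReLU networks, $\Omega$ excludes parameters that put a training input at a kink.

**Learning Rate**: For $L$-smooth losses, the analyses in [2, 4] require $\eta L$ to be a small multiple of the spectral gap. Outside the exception above, Proposition 2 says that the curvature at every stable fixed point violates this requirement.

## 7 Unified Convergence Analysis for Factorized Models

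We return to the dynamic sequences of Section 5 and allow gradient noise.

### 7.1 Assumptions

4. **Factorization**: We have $x=(U,V,z)$ and $F_i(x)=\ell_i(M,z)$, where $M=UV^T$ and $z$ collects any other parameters. The $\ell_i$ are $C^\infty$ and may be non-convex. With $\ell=\operatorname{avg}_i\ell_i$, the set $\mathcal S=\{\ell\le F(u_1)+1\}$ is bounded.
5. **Noise**: Each client back-propagates $\nabla\ell_i$ plus an error of norm at most $\sigma$. Given the past, the clients' errors are independent and have mean zero.
6. **Dissimilarity**: Let $R_i=\nabla_M\ell_i-\nabla_M\ell$. There is $\zeta>0$ such that, at every stationary point of $F$ with $(M,z)\in\mathcal S$,
$$\operatorname{avg}_iR_iR_i^T\succeq\zeta^2I,\qquad \operatorname{avg}_iR_i^TR_i\succeq\zeta^2I.$$

The inner dimension of the factorization is arbitrary. Define

$$\kappa^2=\max_{\mathcal S}\operatorname{avg}_i\|R_i\|_F^2,\qquad N(x)=\|U^TU-V^TV\|_F^2,\qquad F_{inf}=\inf F.$$

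### 7.2 Convergence Bounds for the Factorized Case

**Theorem 2.** *Let (3) and Assumptions 4–6 hold.*

*(a) Suppose the sequence is anti-persistent. There is a radius $\varrho\ge1$, depending only on $u_1,\ell,\theta,\zeta,\kappa,\sigma$, with the following property. For small $\eta$ and every $K$, there is an event $\mathcal E$ of probability at least $1-K^2e^{-c/\eta}$ on which all local models up to time $K$ have norm at most $\varrho$. Moreover,*

$$\mathbb E\Big[\frac{\mathbb 1_{\mathcal E}}K\sum_{k=1}^K\|\nabla F(u_k)\|^2\Big]\le\frac{2[F(u_1)-F_{inf}]}{\eta K}+\frac{\eta L\varrho^2\sigma^2}{m}+C\eta^2,\tag{6}$$

*where $L$ is a Lipschitz constant of $\nabla F$ on the ball of radius $\varrho$. If $\sigma=0$, then $\mathcal E$ is certain for every $K$.*

*(b) Suppose the sequence is persistent and $\theta\zeta^2>\sigma^2/m$. There is a threshold $N_*$, depending on $u_1$ only through $F(u_1)$, with the following property. If $N(u_1)\ge N_*+2$, then for every $N_1$ there are $c,C$ such that, for small $\eta$,*

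$$\Pr\big(N(u_k)>N_1\text{ for some }k\le C\eta^{-2}\big)\ge1-e^{-c/\eta}.$$

**Corollary 1.** *If $W$ is static and $P$ has a positive eigenvalue, the conclusion of (b) holds for a two-parameter least-squares problem satisfying Assumptions 4–6 with $\sigma=0$. This applies to every static symmetric matrix satisfying (3) when $\tau\ge2$ and $m\ge5$.*

*Proof.* See Supplementary Section C.

### 7.3 Some Comments About the Factorized Case

**Sharpness**: For static matrices, the sign of the largest eigenvalue of $P$ on $\mathbf 1^\perp$ decides the matter. If it is negative, (a) holds on every problem in the class. If it is positive, (a) fails on some problem. Only the value zero is left open.

**Convergence Rate**: Bound (6) has the usual form, including the factor $1/m$, without assuming global smoothness or bounded iterates. Slow mixing, as on a large ring, affects the constants $c,C$ and the admissible range of $\eta$.

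**Time Scale**: The growth in (b) occurs over order $\eta^{-2}$ iterations. This is also the horizon of the standard tuning $\eta\propto\sqrt{m/K}$.

**Several Layers**: The proof is unchanged when $U$ and $V$ are block diagonal. It therefore covers several adapters or attention heads at once.

## 8 Analysis of Standard Algorithms as Special Cases and Comparison with Existing Works

### 8.1 PSASGD Analysis

Periodic simple averaging (PSASGD), or FedAvg with equal weights, has $W=J$ and $P=(\tau-1)(I-J)$. We now follow its instability beyond bounded regions.

Let $F_i(a,w)=\ell_i(aw)$, with $a$ a scalar and $w$ a vector. Each $\ell_i$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\beta_i^*$. Let $\beta^*$ minimize $\operatorname{avg}_i\ell_i$, and define

$$\beta_{os}=\operatorname{avg}_i\beta_i^*,\qquad D=\operatorname{avg}_i\|\beta_i^*-\beta_{os}\|.$$

The point $\beta_{os}$ is the result of one-shot averaging, in which clients train to convergence and communicate once.

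**Theorem 3.** *Let $D>0$, $\tau\ge2$ and $a_0^2>\|w_0\|^2$. Run PSASGD with exact gradients. Let $(a_j,w_j)$ be the server model after $j$ rounds, and put $\beta_j=a_jw_j$. For every $\epsilon>0$ and small $\eta$, the following hold.*

*(a) For $C\eta^{-1}\log(1/\eta)\le j\le c\eta^{-2}$, we have $\|\beta_j-\beta^*\|=O(\eta)$.*

*(b) At some later round $j\le C\eta^{-2}\log(1/\eta)$, we have $\eta a_j^2\ge\frac1{2L}$ and*

$$\|\beta_j-\beta_{os}\|\le\frac{\phi}{1-\phi}D+O(\eta^2),\qquad\phi=\Big(1-\frac{\mu}{2L}\Big)^\tau.$$

*(c) Suppose the $\ell_i$ are quadratic and $L<2\mu$. For all sufficiently large $j$, we have $\eta a_j^2\in[\frac1L-\epsilon,\frac1\mu+\epsilon]$ and*

$$\|\beta_j-\beta_{os}\|\le\frac{\phi'}{1-\phi'}D+\epsilon,\qquad\phi'=\Big(\frac L\mu-1\Big)^\tau.$$

*Proof.* See Supplementary Section D.

The initial condition includes the LoRA-type choice $w_0=0$, $a_0\ne0$. Lowering $\eta$ only delays the outcome. In (c), the final error is also nearly independent of $\tau$ once $\tau$ is moderately large. Sarkar and Jain [1] suggest such an independence. Here it occurs because the error is already close to that of $\tau=\infty$.

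### 8.2 Fully Synchronous SGD Analysis

For $\tau=1$ and $W=J$ we have $P_k=0$. Only the last term of (5) remains, which is the force studied in [13]. With exact gradients, a second local step is enough for Theorem 1 to apply.

### 8.3 D-PSGD Analysis

Decentralized SGD (D-PSGD) with a positive definite symmetric matrix is persistent even for $\tau=1$. For $\tau\ge2$, so is any sequence satisfying (3) in which selected clients average among themselves while the others continue training.

Proposition 1 identifies $1/(\tau+1)$ as the critical self-weight. Above it every doubly stochastic sequence is persistent, and below it the directed ring is anti-persistent. The spectral gap and the parameter $\delta$ of [1] both rank uniform averaging first, so neither detects this distinction.

## 9 A Worked Example

Take two clients with $\ell_1(\beta)=(\beta+1)^2$ and $\ell_2(\beta)=\frac32(\beta-1)^2$. Then $\beta^*=1/5$, $\beta_{os}=0$, $D=1$, $\mu=2$ and $L=3$. Use exact gradients, $\tau=5$ and small $\eta$.

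- FedAvg applied directly to $\beta$ converges to $1/5+O(\eta)$.
- FedAvg applied to $\beta=aw$ from $(a,w)=(1,0)$ eventually has $|\beta_j|\le1/31+\epsilon$ and $\eta a_j^2\ge0.3$, by Theorem 3(c). Its distance from $\beta^*$ then stays above $1/6$, and $\|\nabla F(a_j,w_j)\|^2\ge1/(20\eta)$.
- If every other averaging step is replaced by a swap of the two models, Theorem 2(a) applies. The iterates stay bounded forever, and the long-run average of $\|\nabla F(u_k)\|^2$ is $O(\eta^2)$.

## 10 Conclusion

On models with rescaling symmetries, the mixing sequence decides whether a small learning rate stays effectively small. Uniform averaging amplifies imbalance, and its small-bias fixed points are unstable. Asymmetric or dynamic mixing can reverse this effect and restore the standard guarantee for factorized models.

Our results concern constant learning rates without weight decay, momentum or control variates, any of which may change the outcome. Theorems 1 and 3 use exact gradients. Theorem 3 proves a permanent error only for quadratics with $L<2\mu$. Idle clients, and a positive theorem for deep ReLU networks, remain open.

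---

# Supplementary Materials

## A Proof Preliminaries

### A.1 Proof of Proposition 1

**Parts 1, 2 and 4.** For $k=j\tau+t+1$ with $0\le t<\tau$,

$$\sum_{s<k}(\Phi_{s,k}-J)=t(I-J)+\tau\sum_{l=1}^j(W^l-J).$$

The last sum converges geometrically. Adding the transpose and averaging over $t$ proves part 1.

If $W$ is normal, its eigenvalue $\lambda\ne1$ gives the eigenvalue $\tau\big(2\operatorname{Re}\frac1{1-\lambda}-1\big)-1$ of $P$. For real $\lambda$, this is the formula in part 2. Since $\operatorname{Tr}W\ge0$, a symmetric $W$ has an eigenvalue $\lambda\ne1$ with $\lambda\ge-\frac1{m-1}$. For this eigenvalue, $\frac{1+\lambda}{1-\lambda}\ge\frac{m-2}m$, which completes part 2.

For the ring, $1-\lambda=(1-\alpha)(1-\omega)$ with $\omega\neq1$ a root of unity. Since $\operatorname{Re}\frac1{1-\omega}=\frac12$, part 4 follows.

**Parts 3 and 5.** Fix a row vector $v$ with $v\mathbf 1=0$. Put $y_k=\sum_{s<k}v\Phi_{s,k}$ and $z_k=y_k+v$. Then $y_{k+1}=z_kS_k$, and $\|y_k\|\le C\|v\|$ by (3).

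Doubly stochastic matrices have operator norm one, so $d_k=\|z_k\|^2-\|z_kS_k\|^2\ge0$. We have

$$vP_kv^T=2\langle y_k,v\rangle=d_k+\|y_{k+1}\|^2-\|y_k\|^2-\|v\|^2.$$

Summing over a window of length $T$ gives

$$\sum_kvP_kv^T=\sum_kd_k-T\|v\|^2+O(\|v\|^2).\tag{7}$$

Under either hypothesis of part 3, $W_k=\alpha I+(1-\alpha)B_k$ with $\|B_k\|_{op}\le1$. In the semidefinite case we take $\alpha=\frac12$. Hence

$$\|zW_k\|^2=\alpha\|z\|^2+(1-\alpha)\|zB_k\|^2-\alpha(1-\alpha)\|z-zB_k\|^2\le\|z\|^2-\tfrac\alpha{1-\alpha}\|z-zW_k\|^2.$$

Over the window, the vectors $z_k-z_kS_k$ sum to $Tv+O(\|v\|)$, and at most $T/\tau+1$ of them are nonzero. Cauchy–Schwarz gives $\sum_kd_k\ge\big(\frac{\tau\alpha}{1-\alpha}T-C\big)\|v\|^2$. With (7), this proves part 3.

In the relay schedule, permutations have $d_k=0$. Just before each use of $J$, we have $z_k=\tau v\sum_{l=0}^{m-1}\Pi^l=0$. Thus every $d_k$ vanishes, and (7) proves part 5. ∎

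### A.2 A Standard Barrier Lemma

**Lemma 1.** *Let $(Y_j)$ be adapted, with $Y_0\le y$. Before a stopping time, suppose that $|Y_{j+1}-Y_j|\le Ch\le w/2$, and that $\mathbb E_j[Y_{j+1}-Y_j]\le-ch$ whenever $Y_j\in[y,y+w]$. Then the stopped process exceeds $y+w$ within $n$ steps with probability at most $n^2e^{-cw/(4C^2h)}$. A deterministic process never does.*

*Proof.* A crossing contains a run of $l\ge1$ consecutive steps that start in $[y,y+w]$ and gain at least $w/2$ in total. The martingale part of this run is at least $w/2+chl$, which is impossible for a deterministic process.

For a given run, Azuma's inequality bounds the probability by

$$\exp\Big(-\frac{(w/2+chl)^2}{8lC^2h^2}\Big)\le e^{-cw/(4C^2h)}.$$

There are at most $n^2$ runs. ∎

## B Proof of Theorem 1

Give $\mathbb R^{d\times m}$ the inner product $\langle X,Y\rangle=\sum_i\pi_i\langle x_i,y_i\rangle$. The operator $\mathbf W:X\mapsto XW$ is then self-adjoint.

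Let $\mathbf J$ be the orthogonal projection onto matrices with equal columns. Let $\mathbf D$ equal $(I-\mathbf W)^{-1}$ on the kernel of $\mathbf J$, and zero on its range. These operators commute with left multiplication by $A$. By Assumption 2, there is $\theta>0$ with

$$\tau\mathbf D(I+\mathbf W)-I\succeq\theta I\quad\text{on }\ker\mathbf J.\tag{8}$$

Differentiating (2) gives

$$\nabla^2F_i(x)Ax=-A\nabla F_i(x).\tag{9}$$

### B.1 Part (a)

All estimates below are uniform over fixed points in $\mathcal K^m$, because the Hessians are uniformly continuous on a compact neighborhood of $\mathcal K$.

**Step 1: the fixed point.** Let $X^0=X,X^1,\dots,X^\tau$ be the local iterates in one round, with gradients $G^t$. The equation $X=\mathbf W(X-\eta\sum_{t<\tau}G^t)$ gives

$$\mathbf J\sum_{t<\tau}G^t=0,\qquad X-\mathbf JX=-\eta\mathbf D\mathbf W\sum_{t<\tau}G^t.\tag{10}$$

Let $\bar x=\sum_i\pi_ix_i$, and let $G$ have columns $\nabla F_i(\bar x)$. By (10), $G^t=G+O(\eta)$ and $\nabla F(\bar x)=O(\eta)$.

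Fix a basis of $\mathcal A$. By Assumption 3 and compactness, some basis element $A$ has $\|AG\|\ge c$. Put $y=(I-\mathbf J)AG$. Then $\|y\|\ge c/2$, and

$$AG^t=y+O(\eta),\qquad A(X^t-\mathbf JX)=-\eta(\tau\mathbf D\mathbf W+tI)y+O(\eta^2).\tag{11}$$

**Step 2: the Jacobian.** Let $H_t$ be the block-diagonal operator formed by the client Hessians at $X^t$, and let $H$ be the one at $\mathbf JX$. The Jacobian is $\mathbf WE$, where $E=(I-\eta H_{\tau-1})\cdots(I-\eta H_0)$. Since $H_t=H+o(1)$,

$$E^{-1}=B+o(\eta^2),\qquad B=I+\eta\sum_{t<\tau}H_t+\eta^2\frac{\tau(\tau+1)}2H^2.$$

The operator $B$ is self-adjoint and positive definite.

**Step 3: a test vector.** Put $e=A\mathbf JX$ and $v=e+\eta\tau\mathbf Dy$. Using $\mathbf We=e$ and (9),

$$\langle v,(\mathbf W-I)v\rangle=-\eta^2\tau^2\langle y,\mathbf Dy\rangle,\qquad\|Hv\|^2=\|y\|^2+O(\eta).$$

Since $v-AX^t=O(\eta)$, identity (9) at $X^t$ gives

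$$\begin{aligned}\langle v,H_tv\rangle&=-\langle AX^t,AG^t\rangle-2\langle v-AX^t,AG^t\rangle+O(\eta^2)\\&=-\langle e,AG^t\rangle+\big\langle A(X^t-\mathbf JX)-2\eta\tau\mathbf Dy,\;y\big\rangle+O(\eta^2).\end{aligned}$$

The terms $\langle e,AG^t\rangle$ sum to exactly zero by (10). By (11),

$$\sum_{t<\tau}\langle v,H_tv\rangle=-\eta\Big\langle y,\Big(\tau^2\mathbf D\mathbf W+\frac{\tau(\tau-1)}2I+2\tau^2\mathbf D\Big)y\Big\rangle+O(\eta^2).$$

Combining these expressions and using (8),

$$\langle v,(\mathbf W-B)v\rangle=\eta^2\tau\big\langle y,\big(\tau\mathbf D(I+\mathbf W)-I\big)y\big\rangle+O(\eta^3)\ge c\eta^2.$$

Also $\langle v,Bv\rangle\le C$. Hence the self-adjoint operator $Z=B^{-1/2}\mathbf WB^{-1/2}$ has an eigenvalue at least $1+c\eta^2$.

**Step 4: perturbation.** The Jacobian is similar to $B^{-1/2}\mathbf WEB^{1/2}=Z+Z'$, where $\|Z'\|_{op}=o(\eta^2)$.

Since $Z$ is self-adjoint, for $0\le t\le1$ the spectrum of $Z+tZ'$ lies in the discs of radius $\|Z'\|_{op}$ around the eigenvalues of $Z$. By continuity in $t$, each connected component of their union contains an eigenvalue of $Z+Z'$. Each component has diameter at most $2dm\|Z'\|_{op}=o(\eta^2)$. This proves (a). ∎

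### B.2 Part (b)

We follow the argument of [21]. The range of $\mathbf W$ is invariant under $\mathcal T$. On this range $\mathbf W$ is invertible, and $E=I+O(\eta)$. So the restriction of $\mathcal T$ is a $C^1$ local diffeomorphism near $\mathcal K^m$. Restriction preserves the nonzero eigenvalues of the Jacobian.

We use the center-stable manifold theorem [20, Theorem III.7] in the following form. Suppose the Jacobian of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus above one. Then that point has a neighborhood in which the points whose forward orbits never leave lie on a submanifold of positive codimension.

Cover the compact set of fixed points in $\mathcal K^m$ by finitely many such neighborhoods. A convergent orbit eventually lies on one of the corresponding null sets. Preimages of null sets under a local diffeomorphism are null. A countable union of these preimages proves (b). ∎

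### B.3 Proof of Proposition 2

For $\tau=1$, Assumption 2 makes $\mathbf W$ positive definite. Put $\mathbf L=\mathbf W^{-1}-I$, and let $G$ and $H$ be the gradients and Hessians at $X$. The fixed point equation is $\mathbf LX=-\eta G$.

The Jacobian is similar to $I-\mathbf W^{1/2}(\mathbf L+\eta H)\mathbf W^{1/2}$. The hypothesis therefore gives $\mathbf L+\eta H\succeq0$.

Suppose $AG\ne0$, and put $y=A(X-\mathbf JX)$. By (9), $\eta H(AX)=-\eta AG=\mathbf Ly$, so $y\ne0$. The vector $e=AX-y$ satisfies $\mathbf Le=0$. Therefore

$$0\le\eta\langle e,He\rangle=\langle AX,\mathbf Ly\rangle-2\langle y,\mathbf Ly\rangle+\eta\langle y,Hy\rangle=\eta\langle y,Hy\rangle-\langle y,\mathbf Ly\rangle.$$

Finally, $\langle y,\mathbf Ly\rangle\ge(\lambda_2^{-1}-1)\|y\|^2$, which gives the claim. ∎

## C Proof of Theorem 2

We first compute the force acting on $N$. We then average it over windows of iterations and apply Lemma 1. After a shift, assume $F\ge0$.

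### C.1 The Force on the Imbalance

At a point $x$, put $\Lambda=U^TU-V^TV$ and $A(U',V',z')=(U'\Lambda,-V'\Lambda,0)$. Expanding $\|\Lambda\|_F^2$ shows that

$$Y:=\|UU^T\|_F^2+\|VV^T\|_F^2=N+2\|M\|_F^2.\tag{12}$$

A matrix $R$ back-propagates to $g(R)=(RV,R^TU,0)$. We have $U\Lambda U^T=(UU^T)^2-MM^T$ and $V\Lambda V^T=M^TM-(VV^T)^2$. It follows that

$$-\langle g(R),Ag(R')\rangle=\mathcal B_+(R,R')-\mathcal B_-(R,R'),\tag{13}$$

where the two positive semidefinite forms are

$$\begin{aligned}\mathcal B_+(R,R')&=\langle UU^TR,UU^TR'\rangle+\langle RVV^T,R'VV^T\rangle,\\ \mathcal B_-(R,R')&=\langle M^TR,M^TR'\rangle+\langle RM^T,R'M^T\rangle.\end{aligned}$$

They satisfy $\mathcal B_+(R,R)\le Y\|R\|_F^2$ and $\mathcal B_-(R,R)\le2\|M\|_F^2\|R\|_F^2$. At stationary points, Assumption 6 gives

$$\operatorname{avg}_i\mathcal B_+(R_i,R_i)\ge\zeta^2Y.\tag{14}$$

### C.2 Choice of Constants

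Let $\bar P$ be the average of $P_k$ over a window of length $T$.

- In case (a), put $\chi=-1$, $\nu=\theta\zeta^2$ and $p=2$.
- In case (b), put $\chi=1$, $\nu=\theta\zeta^2-\sigma^2/m$ and $p=\sup_k\|P_k\|_{op}$, which is finite by (3).

In both cases $\|\bar P\|_{op}\le p$ for large $T$. In case (a), this follows from anti-persistence and (7). Define

$$b=2(p\kappa^2+\sigma^2)\max_{\mathcal S}\|M\|_F^2,\qquad N_*=(b+2)/\nu.$$

In case (a), set $N_1=\max(N(u_1),N_*)+3$. In case (b), $N_1$ is given, and we may assume $N_1>N(u_1)$. By (12), the set

$$\mathcal K=\{F\le F(u_1)+1,\ N\le N_1\}$$

is compact. Let $\varrho=1+\max_{\mathcal K}\|x\|$. The remaining constants will be chosen in the order $T,\delta,\gamma,\eta$.

### C.3 Drift over One Window

Split time into windows of length $T$. Stop at the first window whose initial average lies outside $\mathcal K$.

Until then, induction using (3) and (4) shows that $\|x_k^{(i)}-u_k\|\le C\eta$, and that all models are within distance one of $\mathcal K$. In particular, the gradients have a bound independent of $T$.

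Consider a window starting at time $n$, and write $\Delta$ for the change across it. By (4) and (5),

$$|\Delta F|\le C\eta,\qquad|\Delta N|\le C\eta^2,\qquad\mathbb E_n\Delta F\le-\eta T\|\nabla F(u_n)\|^2+C\eta^2.\tag{15}$$

The first two bounds also hold inside the window.

Take $A$, $R_i$ and $\mathcal B_\pm$ at $u_n$, and let $G$ have columns $\nabla F_i(u_n)$. By (5), $U^TU-V^TV$ changes by $O(\eta^2)$, so $\Delta N=2\Delta q_A+O(\eta^4)$. We sum (5) over the window and treat its terms as follows.

- For $s<n$, we replace $G_k^TAG_s$ by $G^TAG$. By (3), the total error is at most $C_0\eta^2$, with $C_0$ independent of $T$.
- For $n\le s<k$, we condition first at time $k$ and then at time $s$. This gives $\mathbb E_n[G_k^TAG_s]=G^TAG+O(\eta)$.
- Let $\Xi_k$ be the average of the clients' errors in $\nabla_M\ell_i$. Then $\mathbb E_n\|\Xi_k\|_F^2\le\sigma^2/m$, and
$$\mathbb E_nq_A(\bar g_k)=q_A(\nabla F(u_n))+\mathbb E_nq_A(g(\Xi_k))+O(\eta).$$

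Since $\bar P\mathbf 1=0$, we may center the columns of $G$. With $\mathcal B=\mathcal B_+-\mathcal B_-$, identity (13) gives

$$\frac{\mathbb E_n\Delta N}{2\eta^2T}=\frac1m\sum_{i,l}\bar P_{il}\mathcal B(R_i,R_l)-\frac1T\sum_k\mathbb E_n\mathcal B(\Xi_k,\Xi_k)+q_A(\nabla F(u_n))+\mathrm{err},\tag{16}$$

where $|\mathrm{err}|\le C_0/T+O(\eta)$.

The terms containing $\mathcal B_-$ total at most $b$ in absolute value. The average of $\mathbb E_n\mathcal B_+(\Xi_k,\Xi_k)$ lies in $[0,Y\sigma^2/m]$. The Gram matrix $(\mathcal B_+(R_i,R_l))_{il}$ is positive semidefinite with zero row sums, so

$$\frac\chi m\sum_{i,l}\bar P_{il}\mathcal B_+(R_i,R_l)\ge(\theta-C/T)\operatorname{avg}_i\mathcal B_+(R_i,R_i).\tag{17}$$

Here $C$ is the constant in the definition of persistence or anti-persistence.

By compactness, (14) holds up to an arbitrarily small additive error when $\|\nabla F(u_n)\|\le\delta$ and $\delta$ is small. Choose $T$ large, $\delta$ small and $\eta$ small. Since $Y\ge N$, we obtain

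$$\chi\,\mathbb E_n\Delta N\ge2\eta^2T\big(\nu N(u_n)-b-1\big)\quad\text{if }\|\nabla F(u_n)\|\le\delta.\tag{18}$$

Now define $\Psi=-\chi N+\gamma\eta F$, where $\gamma$ is a large constant.

- If $\|\nabla F(u_n)\|\le\delta$ and $N(u_n)\ge N_*$, then (15) and (18) give $\mathbb E_n\Delta\Psi\le-2\eta^2T+O(\eta^3)$.
- If $\|\nabla F(u_n)\|>\delta$, then (15) gives $\mathbb E_n\Delta\Psi\le(C-\gamma T\delta^2)\eta^2+O(\eta^3)$.

For large $\gamma$ and small $\eta$, it follows that

$$|\Delta\Psi|\le C\eta^2,\qquad\mathbb E_n\Delta\Psi\le-c\eta^2\ \text{ whenever }N(u_n)\ge N_*.\tag{19}$$

We may also assume $0\le\gamma\eta F\le\frac12$ up to the stopping time.

### C.4 Final Result

**The loss barrier.** By Sard's theorem, the critical values of $F$ on $\mathcal K$ form a compact null set. So some closed interval of positive length in $(F(u_1),F(u_1)+\frac12)$ contains none of them.

On the corresponding part of $\mathcal K$, $\|\nabla F\|$ is bounded below. By (15) and Lemma 1 with $h=\eta$, the probability that $F$ crosses this interval within $K$ windows is at most $K^2e^{-c/\eta}$.

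**Case (a).** Apply Lemma 1 to $\Psi$, with $h=\eta^2$ and the interval $[N_1-2,N_1-1]$. On this interval $N\ge N_*$, so (19) applies.

If neither barrier is crossed, the event $\mathcal E=\{u_k\in\mathcal K\text{ for all }k\le K\}$ holds. This gives the stated probability after decreasing $c$. It gives certainty when $\sigma=0$.

Before $u_k$ first leaves $\mathcal K$, the conditional mean of $\bar g_k$ is $\nabla F(u_k)+O(\eta)$. Its conditional variance is at most $\varrho^2\sigma^2/m$. For $\eta L\le1$, the descent inequality gives

$$\mathbb E_kF(u_{k+1})\le F(u_k)-\frac\eta2\|\nabla F(u_k)\|^2+\frac{\eta^2L\varrho^2\sigma^2}{2m}+C\eta^3.$$

Summing over the times $k\le K$ before the first exit proves (6).

**Case (b).** Apply Lemma 1 to $\Psi$ with the interval $[-N_*-\frac32,-N_*-\frac12]$. Initially $\Psi\le-N_*-\frac32$. Until this interval is crossed, we have $N\ge N_*$.

Consider $\lceil C_1\eta^{-2}\rceil$ windows. The probability of crossing either barrier is at most $e^{-c/\eta}$. Suppose neither is crossed and $N$ never exceeds $N_1$. Then (19) holds in every window, so the total drift of $\Psi$ is at most $-cC_1$.

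However, $\Psi$ can fall by at most $N_1+1$. For large $C_1$, its martingale part must therefore exceed $cC_1/2$. By Azuma's inequality, this has probability at most $e^{-c/\eta^2}$. ∎

### C.5 Proof of Corollary 1

Choose $v\perp\mathbf 1$ with $v^TPv=\theta\|v\|^2>0$. Take scalar $U,V$ and $\ell_i(M)=\frac12(M-1-v_i)^2$. Then $R_i=-v_i$, so Assumptions 4–6 hold with $\sigma=0$.

The Gram matrix of $\mathcal B_+$ is $Yvv^T$. Hence (17) follows from part 1 of Proposition 1. This was the only use of persistence, so the proof of (b) applies. Part 2 of Proposition 1 gives the last assertion. ∎

## D Proof of Theorem 3

We first study FedAvg on the unfactorized problem with step size $s$. We then show that the factorized run tracks its fixed point while $s$ slowly increases.

### D.1 Gradient Correlations

**Lemma 2.** *Let $f$ be convex and $L$-smooth, $0<s\le\frac1{2L}$ and $\tau\ge2$. Put $r_t=\nabla f(y_t)$ and $y_{t+1}=y_t-sr_t$. Then*

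$$\sum_{0\le t<l<\tau}\langle r_t,r_l\rangle\ge\tfrac18\|r_0\|^2.$$

*Proof.* We use the standard inequality

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{20}$$

Adding its two instances for $y_t$ and $y_{t+1}$ gives $\langle r_t,r_{t+1}-r_t\rangle\le-\|r_{t+1}-r_t\|^2/(sL)$. Hence $\|r_t\|$ is nonincreasing.

Taking $(x,y)=(y_{l+1},y_l)$ in (20) gives $f(y_l)-f(y_{l+1})\ge\frac s2(\|r_l\|^2+\|r_{l+1}\|^2)$. Taking $(x,y)=(y_t,y_\tau)$ gives

$$s\sum_{t\le l<\tau}\langle r_t,r_l\rangle\ge f(y_t)-f(y_\tau)+s\|r_t-r_\tau\|^2.$$

For $t\le\tau-2$, these inequalities combine to give

$$\sum_{t<l<\tau}\langle r_t,r_l\rangle\ge\tfrac12\|r_t-2r_\tau\|^2-\tfrac12\|r_\tau\|^2+\sum_{t<l<\tau}\|r_l\|^2\ge\tfrac12\|r_{t+1}\|^2.$$

Sum over $t$ and use $\|r_1\|\ge(1-sL)\|r_0\|\ge\|r_0\|/2$. ∎

### D.2 The Unfactorized Problem

Fix $\bar s\in[1/L,2/L)$. For part (c), choose $\bar s>1/\mu$. For $0<s\le\bar s$, let

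$$\mathcal M_s=\operatorname{avg}_i(I-s\nabla\ell_i)^\tau,$$

where the power denotes composition. Each composed map is a contraction with factor

$$\phi(s)=\max(|1-s\mu|,|1-sL|)^\tau\le1-cs.$$

Let $\beta(s)$ be the fixed point of $\mathcal M_s$. We have $\mathcal M_s(\beta^*)=\beta^*+O(s^2)$, and $\mathcal M_s$ is Lipschitz in $s$ on bounded sets. Contraction therefore gives

$$\|\beta(s)-\beta^*\|\le Cs,\qquad\|\beta(s')-\beta(s)\|\le C|s'-s|/s'.\tag{21}$$

The $i$th map fixes $\beta_i^*$, so $\|\beta(s)-\beta_{os}\|\le\phi(s)\operatorname{avg}_i\|\beta(s)-\beta_i^*\|$. By the triangle inequality,

$$\|\beta(s)-\beta_{os}\|\le\frac{\phi(s)}{1-\phi(s)}D.\tag{22}$$

Let $r_{i,t}(s)$ be the local gradients in a round started at $\beta(s)$. They satisfy $\operatorname{avg}_i\sum_{t<\tau}r_{i,t}(s)=0$. Define the continuous function

$$\psi(s)=\operatorname{avg}_i\sum_{t<l<\tau}\langle r_{i,t}(s),r_{i,l}(s)\rangle.$$

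For $s\le\frac1{2L}$, Lemma 2 and strong convexity give

$$\psi(s)\ge\frac{\mu^2}8\operatorname{avg}_i\|\beta(s)-\beta_i^*\|^2\ge\psi_0:=\frac{\mu^2D^2}8.\tag{23}$$

### D.3 One Round of the Factorized Run

Let $q((a,w),(a',w'))=aa'-\langle w,w'\rangle$, and put $Q=a^2-\|w\|^2$ at the server. A superscript $+$ denotes the next round.

With $r_{i,t}=\nabla\ell_i(a_{i,t}w_{i,t})$, the local steps are

$$d_{i,t}=-\eta\big(\langle w_{i,t},r_{i,t}\rangle,\;a_{i,t}r_{i,t}\big).$$

Each step is $q$-orthogonal to the local model at which it is taken. With $\bar d=\operatorname{avg}_i\sum_td_{i,t}$, this gives

$$Q^+-Q=-2\operatorname{avg}_i\sum_{t<l<\tau}q(d_{i,t},d_{i,l})+q(\bar d,\bar d).\tag{24}$$

Put $s=\eta Q$ and $e=\|\beta-\beta(s)\|$. Suppose that $Q$ exceeds a sufficiently large constant, that $e\le1$, and that $s,s^+\le\bar s$. Then $\beta$ is bounded, and

$$\|w\|^2=O(1/Q),\qquad a^2=Q+O(1/Q),\qquad\eta=O(1/Q).$$

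A local step multiplies $a$ by $1-\eta\langle\beta,r\rangle/a^2$. It changes the product $\beta$ to

$$\beta-\eta(a^2I+ww^T)r+\eta^2\langle\beta,r\rangle r=\beta-sr+O(sQ^{-2}).$$

By induction, these estimates hold for all $\tau$ steps. Hence

$$\beta^+=\mathcal M_s(\beta)+O(sQ^{-2}),\qquad r_{i,t}=r_{i,t}(s)+O(e+Q^{-2}).$$

Any two steps $d,d'$, with gradients $r,r'$, satisfy $-q(d,d')=\eta^2Q\big(\langle r,r'\rangle+O(Q^{-2})\big)$. Substituting into (24) gives

$$\log(Q^+/Q)=\eta^2\big[2\psi(s)+O(e+Q^{-2})\big].\tag{25}$$

In particular, $s^+/s=1+O(\eta^2)$. By (21), $\beta(s)$ moves by $O(\eta^2)=O(sQ^{-2})$. Thus

$$e^+\le(1-cs)e+CsQ^{-2}.\tag{26}$$

The constants in (25) and (26) do not depend on $Q$. Fix $Q_*\ge Q_0+2$ so large that these estimates apply for $Q\ge Q_*/2$. We also require that the $O(Q_*^{-2})$ terms below be smaller than $\min(1,\psi_0)$.

### D.4 First Phase

Consider the compact set where $Q_0/2\le Q\le Q_*+1$ and $F\le F(a_0,w_0)+1$. There, one round moves the server by $-\eta\tau\nabla F+O(\eta^2)$. Strong convexity gives

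$$\|\nabla F\|^2\ge a^2\|\nabla\ell(\beta)\|^2\ge\mu Q_0(F-F_{inf}),$$

where $\ell=\operatorname{avg}_i\ell_i$. Therefore $F^+-F_{inf}\le(1-c\eta)(F-F_{inf})+C\eta^3$. This preserves the bound on $F$ and gives

$$\|\beta_j-\beta^*\|\le C(e^{-c\eta j}+\eta).\tag{27}$$

Let $r_i^*=\nabla\ell_i(\beta^*)$. These vectors have mean zero, and they are not all zero because $D>0$. By Cauchy–Schwarz, $a^2\|r_i^*\|^2-\langle w,r_i^*\rangle^2\ge Q\|r_i^*\|^2$. So (24) and (27) give

$$Q_{j+1}-Q_j\ge\eta^2\Big[\tau(\tau-1)Q_j\operatorname{avg}_i\|r_i^*\|^2-Ce^{-c\eta j}-C\eta\Big].$$

The exponential terms contribute only $O(\eta)$ in total. Hence $Q$ stays above $Q_0/2$ and first reaches $Q_*$ at a round $j_1\le C\eta^{-2}$.

Since $|Q_{j+1}-Q_j|\le C\eta^2$, we also have $j_1\ge c\eta^{-2}$. Part (a) now follows from (27). By (21), $e=O(\eta)$ at round $j_1$.

### D.5 Second Phase

While $Q\ge Q_*/2$ and $s\le\frac1{2L}$, inequality (26) keeps $e\le CQ_*^{-2}$. By (23) and (25), $\log Q$ then increases by at least $\psi_0\eta^2$ in each round. Thus $Q$ stays above $Q_*$, and $s$ reaches $\frac1{2L}$ within $C\eta^{-2}\log(1/\eta)$ rounds.

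During the last $c\eta^{-2}$ of these rounds, we have $s\ge\frac1{4L}$ and hence $Q^{-2}=O(\eta^2)$. By (26), $e=O(\eta^2)$ when $s$ first reaches $\frac1{2L}$. At that round, $\eta a^2\ge s$ and $\phi(s)\le\phi$. Inequality (22) proves (b).

### D.6 Quadratic Losses

Consider an eigendirection of a client's Hessian with eigenvalue $h$, and put $\omega=1-sh$. Its contribution to $m\psi(s)$ is the squared component of $r_{i,0}(s)$ in that direction, multiplied by

$$\sum_{0\le t<l<\tau}\omega^{t+l}=\frac{\omega(1-\omega^\tau)(1-\omega^{\tau-1})}{(1-\omega)(1-\omega^2)}.$$

For $|\omega|<1$, this has the sign of $\omega$. Since $D>0$, some $r_{i,0}(s)$ is nonzero. Therefore $\psi>0$ on $(0,1/L)$, and $\psi<0$ on $(1/\mu,\bar s]$.

By (26), $e$ remains $O(\eta^2)$ while $s\in[\frac1{4L},\bar s]$. Fix a small $\epsilon'>0$ with $\frac1\mu+2\epsilon'<\bar s$. For small $\eta$, (25) shows that $s$ increases by at least $c\eta^2$ per round on $[\frac1{4L},\frac1L-\epsilon']$. It also shows that $s$ decreases on $[\frac1\mu+\epsilon',\bar s]$.

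The increments of $s$ are $O(\eta^2)$. So $s$ eventually enters $[\frac1L-2\epsilon',\frac1\mu+2\epsilon']$ and never leaves.

On this interval, $\phi(s)\le(L/\mu-1)^\tau+O(\epsilon')$ and $\eta a^2=s+O(\eta^2)$. Choosing $\epsilon'$ small and applying (22) proves (c). ∎
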